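\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{From a Minimax Solution to the Value of a Differential Game\\
with Exit Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a zero-sum differential game that stops when the state reaches
either a target set or a lifeline, on which the payoff is infinite. The two
sets lie at a positive distance, the data are Lipschitz continuous, the running
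cost has a positive lower bound, and the Isaacs condition holds. A theorem of
Kolpakova states that, if the corresponding Dirichlet problem for the
Hamilton--Jacobi equation has a minimax solution, then the game has a value and
explicit feedback strategies are suboptimal.

We give a short self-contained proof, in which one differential inequality
serves both players and all outcomes of the game. The strategies are the
original ones, with two conditions on the parameters: the stopping tolerance is
sufficiently small, and the exponent of the smoothing kernel obeys an explicit
bound. These conditions do not restrict the class of games. Two examples show
that they cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec1}

The subject of this paper is a differential game determined by
\begin{itemize}
\item a system $\dot x=f(x,p,q)$, where $p$ and $q$ are the controls of two
players;
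\item a target set $M_1$ and a lifeline $M_2$, either of which stops the game;
\item a positive running cost $g$ and a terminal cost $\sigma$, which is bounded
on $\partial M_1$ and infinite on $\partial M_2$.
\end{itemize}
The first player minimizes the total cost and the second one maximizes it.
Time-optimal games, with or without a lifeline, correspond to $g\equiv1$ and
$\sigma|_{\partial M_1}\equiv0$.

Such games go back to Isaacs~\cite{Isaacs}. They have been studied by geometric
methods~\cite{DP}, by means of stable and viable sets~\cite{KS,Cardaliaguet},
and through generalized solutions of Hamilton--Jacobi
equations~\cite{BCD,Subbotin}.

In the last approach, Subbotin~\cite{Subbotin} obtained the value of the
time-optimal game, together with suboptimal feedbacks, from a minimax solution
of a Dirichlet problem. Munts and Kumkov~\cite{MK} added a lifeline, and
Kolpakova~\cite{K24} treated general $g$ and $\sigma$. The proof in~\cite{K24}
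uses the viability of the epigraph of the solution to produce an auxiliary
motion at each step, and compares it with the real motion by Taylor expansions.
It then examines three cases for the first player and, in a separate argument,
six cases for the second one.

A related technique is the proximal aiming of Clarke, Ledyaev and
Subbotin~\cite{CLS97,CLS99}; see also~\cite{GS,CLSS} and the recent
application~\cite{Averboukh}. In~\cite{K25}, Kolpakova uses proximal gradients
to construct universal feedbacks in a game with a lifeline and a
control-dependent payoff. That paper starts from a proximal viscosity solution,
and we do not attempt a detailed comparison with it.

Our purpose is a simpler proof of the main result of~\cite{K24}, which consists
of Theorems~4 and~5 and Remark~4 there. The kernel and the strategies are taken
from~\cite{Subbotin,K24}. From proximal aiming we borrow the idea of keeping
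the aiming point fixed during a step, so that no auxiliary motion is needed.
Our contribution is to reduce the whole theorem to a single estimate,
Proposition~\ref{prop:main}. We estimate $\pm e^{-J}$ instead of the payoff $J$.
This is a discounted terminal payoff, and its equation is homogeneous. Hence
the two players differ only by a sign, the target and the lifeline are covered
by one use of semicontinuity, and long plays contribute a negligible amount.
Within a step it suffices to differentiate one explicit function. We use no
viability theorem, proximal calculus or comparison principle.

The existence of the value is proved under the hypotheses of~\cite{K24}, that
is, assumptions A1--A5 below and the existence of a minimax solution. In the
statements about strategies we depart from the wording of~\cite{K24} in two
places.
\begin{itemize}
\item The first player's estimate is stated there for every stopping tolerance
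$\varepsilon>0$. We prove it for all sufficiently small $\varepsilon$. For
arbitrary $\varepsilon$ it is false (Example~\ref{ex1}).
\item The exponent of the kernel is $\nu=1/(2+2\lambda)$ there, where $\lambda$
is a Lipschitz constant of $f$ and $g$. We allow every $\nu>0$ with
$2\nu\lambda\le b$, where $b$ is the lower bound of $g$. The former exponent
qualifies if $b\ge\lambda/(1+\lambda)$. It also qualifies in every game once
it is computed from a large enough Lipschitz constant. Without this precaution
the estimate can fail for all small values of the smoothing parameter
(Example~\ref{ex2}).
\end{itemize}

Sect.~\ref{sec2} describes the game, and Sect.~\ref{sec3} defines its value.
Sect.~\ref{sec4} recalls minimax solutions and brings supersolutions and
subsolutions to a common form. Sect.~\ref{sec5} contains the main estimate, the
theorems and the examples.

\section{Setting of the game}\label{sec2}

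Let $P$ and $Q$ be compact sets. The state obeys the equation
\begin{equation}\label{dyn}
\dot x(t)=f(x(t),p(t),q(t)),\quad x(0)=x_0\in\mathbb R^d,\quad
p(t)\in P,\ q(t)\in Q.
\end{equation}
The sets $M_1,M_2\subset\mathbb R^d$ are closed and lie at a positive distance
from each other; $M_2$ may be empty. Put $G=\mathbb R^d\setminus(M_1\cup M_2)$,
so that $\partial G=\partial M_1\cup\partial M_2$. If a motion first leaves $G$
at time $\tau$, its payoff is
\[
\int_0^{\tau}g(x(t))\,dt+\sigma(x(\tau)).
\]
A motion that stays in $G$ forever has payoff $+\infty$.

The following assumptions of~\cite{K24} are in force throughout the paper. The
relations hold for all $x,y,s\in\mathbb R^d$, $p\in P$, $q\in Q$.
\begin{description}
\item[A1] $f$ and $g$ are continuous, and $\|f(x,p,q)\|\le R_f(1+\|x\|)$;
\item[A2] $\|f(x,p,q)-f(y,p,q)\|+|g(x)-g(y)|\le\lambda\|x-y\|$;
\item[A3] $\min\limits_{p\in P}\max\limits_{q\in Q}\langle s,f(x,p,q)\rangle
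=\max\limits_{q\in Q}\min\limits_{p\in P}\langle s,f(x,p,q)\rangle$;
\item[A4] $g(x)\ge b$ for a constant $b>0$;
\item[A5] $\sigma:\partial M_1\to[0,\Sigma]$ is Lipschitz continuous, and
$\sigma=+\infty$ on $\partial M_2$.
\end{description}

By the \emph{swapped system} we mean~\eqref{dyn} with $q$ regarded as the first
player's control and $p$ as the second player's control. It satisfies the same
assumptions; for A3, replace $s$ by $-s$.

\section{Feedback strategies and the value}\label{sec3}

We use the formalization of~\cite{KS}, in the version of~\cite{K24}. Feedback
strategies are arbitrary maps $U:G\to P$ and $V:G\to Q$, extended outside $G$
in any way. A partition is a sequence $\Delta=\{0=t_0<t_1<\dots\}$ with
$\inf_i(t_{i+1}-t_i)>0$, and $\diam\Delta=\sup_i(t_{i+1}-t_i)$. For $x_0\in G$,
the set $X(x_0,U,\Delta)$ consists of the solutions of~\eqref{dyn} with
$p(t)=U(x(t_i))$ on $[t_i,t_{i+1})$ and an arbitrary measurable $q(\cdot)$. The
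set $X(x_0,V,\Delta)$ is defined symmetrically.

The game is stopped with a tolerance $\varepsilon>0$. Put
\[
M_i^\varepsilon=\{x:\dist(x,\partial M_i)\le\varepsilon\},\quad
M^\varepsilon=M_1^\varepsilon\cup M_2^\varepsilon,\quad
\tau_\varepsilon=\inf\{t\ge0:x(t)\in M^\varepsilon\}.
\]
A motion starting in $G$ stays in $G$ up to and including the time
$\tau_\varepsilon$. Fix any Lipschitz extension $\bar\sigma:\cl G\to[0,\Sigma]$
of $\sigma|_{\partial M_1}$. Let $\hat\sigma=+\infty$ on $M_2^\varepsilon$ and
$\hat\sigma=\bar\sigma$ elsewhere. The payoff becomes
\[
J_\varepsilon(x(\cdot))=\int_0^{\tau_\varepsilon}g(x(t))\,dt
+\hat\sigma(x(\tau_\varepsilon)),
\]
with $J_\varepsilon=+\infty$ if $\tau_\varepsilon=+\infty$. The guaranteed
results of the players are
\begin{align*}
J_1^\varepsilon(x_0,U,\Delta)&=\sup_{X(x_0,U,\Delta)}J_\varepsilon,&
J_1^0(x_0)&=\limsup_{\varepsilon\to0}\ \inf_U\
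\limsup_{\diam\Delta\to0}J_1^\varepsilon(x_0,U,\Delta),\\
J_2^\varepsilon(x_0,V,\Delta)&=\inf_{X(x_0,V,\Delta)}J_\varepsilon,&
J_2^0(x_0)&=\liminf_{\varepsilon\to0}\ \sup_V\
\liminf_{\diam\Delta\to0}J_2^\varepsilon(x_0,V,\Delta).
\end{align*}
Any two sets $X(x_0,U,\Delta^1)$ and $X(x_0,V,\Delta^2)$ share a motion, which
is obtained by solving~\eqref{dyn} on the successive intervals of
$\Delta^1\cup\Delta^2$. Therefore
\begin{equation}\label{order}
J_2^0(x_0)\le J_1^0(x_0).
\end{equation}
When equality holds, the common quantity is the \emph{value}
$\Val(x_0)\in[0,+\infty]$.

We shall use the payoff in a discounted form, with the convention
$e^{-\infty}=0$. Fix $\varepsilon_*>0$ for which the closed sets
$M_1^{\varepsilon_*}$ and $M_2^{\varepsilon_*}$ are disjoint. Define a
continuous function $\psi$ on $M^{\varepsilon_*}\cap\cl G$ by
$\psi=e^{-\bar\sigma}$ on the first set and $\psi=0$ on the second one. If
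$\varepsilon\le\varepsilon_*$ and $\tau_\varepsilon<+\infty$, then
\begin{equation}\label{disc}
e^{-J_\varepsilon(x(\cdot))}=\beta(\tau_\varepsilon)\,\psi(x(\tau_\varepsilon)),
\qquad\text{where }\ \beta(t)=e^{-\int_0^tg(x(r))\,dr}\le e^{-bt}.
\end{equation}

\section{Minimax solutions of the Dirichlet problem}\label{sec4}

The Dirichlet problem for the Kruzhkov transform $1-e^{-\Val}$ of the value is
\begin{equation}\label{HJ}
\min_{p\in P}\max_{q\in Q}\langle\nabla u(x),f(x,p,q)\rangle+g(x)(1-u(x))=0
\ \text{ in }G,\qquad u=1-e^{-\sigma}\ \text{ on }\partial G.
\end{equation}
Its solutions are understood as in~\cite{Subbotin,K24}. Let $d^-u(x;\bar f)$
and $d^+u(x;\bar f)$ be the lower and the upper limit of
$(u(x+\delta f')-u(x))/\delta$ as $\delta\downarrow0$ and $f'\to\bar f$.

\begin{definition}
A \emph{supersolution} of~\eqref{HJ} is a bounded lower semicontinuous function
$u:\cl G\to\mathbb R$ that satisfies the boundary condition and the inequality
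\begin{equation}\label{super}
\inf\{d^-u(x;\bar f):\bar f\in\co f(x,P,q)\}\le g(x)(u(x)-1),
\qquad x\in G,\ q\in Q.
\end{equation}
\end{definition}

\begin{definition}
A \emph{subsolution} of~\eqref{HJ} is a bounded upper semicontinuous function
$u:\cl G\to\mathbb R$, continuous at the points of $\partial G$, that satisfies
the boundary condition and the inequality
\begin{equation}\label{sub}
\sup\{d^+u(x;\bar f):\bar f\in\co f(x,p,Q)\}\ge g(x)(u(x)-1),
\qquad x\in G,\ p\in P.
\end{equation}
\end{definition}

\begin{definition}\label{def:minimax}
A \emph{minimax solution} of~\eqref{HJ} is a function on $\cl G$ that is the
pointwise limit both of a sequence of supersolutions $u^k$ and of a sequence of
subsolutions $u_k$.
\end{definition}

All that we need from a supersolution or a subsolution is the following
viscosity inequality for the homogeneous form of the equation.

\begin{definition}
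Let $\varkappa\in\{-1,1\}$. A bounded lower semicontinuous function
$v:\cl G\to\mathbb R$ is a \emph{$\varkappa$-majorant} if
$v\ge\varkappa\psi$ on $\partial G$ and
\begin{equation}\label{test}
\min_{p\in P}\max_{q\in Q}\langle\nabla\phi(y),f(y,p,q)\rangle\le g(y)v(y)
\end{equation}
whenever $\phi\in C^1(\mathbb R^d)$ and $v-\phi$ has a local minimum at
$y\in G$.
\end{definition}

\begin{proposition}\label{prop:sign}
If $u$ is a supersolution, then $u-1$ is a $(-1)$-majorant. If $u$ is a
subsolution, then $1-u$ is a $1$-majorant for the swapped system.
\end{proposition}

\begin{proof}
Only~\eqref{test} needs checking. Let $u$ be a supersolution and $v=u-1$. At a
local minimum $y$ of $v-\phi$ we have
$\langle\nabla\phi(y),\bar f\rangle\le d^-v(y;\bar f)$ for all $\bar f$.
So~\eqref{super} gives
$\min_p\langle\nabla\phi(y),f(y,p,q)\rangle\le g(y)v(y)$ for each $q$, and A3
yields~\eqref{test}.

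If $u$ is a subsolution and $v=1-u$, then $d^-v=-d^+u$. Thus~\eqref{sub} reads
\[
\inf\{d^-v(x;\bar f):\bar f\in\co f(x,p,Q)\}\le g(x)v(x),
\]
and the same argument applies with $p$ and $q$ interchanged.
\end{proof}

\section{Construction of suboptimal strategies}\label{sec5}

Fix an exponent $\nu>0$ such that
\begin{equation}\label{nu}
2\nu\lambda\le b.
\end{equation}
For $\alpha>0$, the smooth kernel
$w_\alpha(z)=\alpha^{-1}(\alpha^{2/\nu}+\|z\|^2)^\nu$ satisfies
\begin{equation}\label{kernel}
w_\alpha(0)=\alpha,\qquad w_\alpha(z)\ge\|z\|^{2\nu}/\alpha,\qquad
\|z\|\,\|\nabla w_\alpha(z)\|\le2\nu w_\alpha(z).
\end{equation}

Let $v$ be a $\varkappa$-majorant with $|v|\le c$. For $x\in G$ put
\begin{equation}\label{conv}
v_\alpha(x)=\min_{y\in\cl G}\,[v(y)+w_\alpha(x-y)],
\end{equation}
and let $y_\alpha(x)$ be any minimizer. One exists because the expression in
brackets is lower semicontinuous and coercive in $y$. Comparison with $y=x$
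gives
\begin{equation}\label{near}
v_\alpha(x)\le v(x)+\alpha,\qquad
\|x-y_\alpha(x)\|\le\rho_\alpha:=\bigl(\alpha(2c+\alpha)\bigr)^{1/(2\nu)}.
\end{equation}
Note that $\rho_\alpha\to0$ as $\alpha\to0$. The strategy generated by $v$ is
any selection
\begin{equation}\label{U}
U_\alpha(x)\in\argmin_{p\in P}\ \max_{q\in Q}\,
\langle\nabla w_\alpha(x-y_\alpha(x)),f(x,p,q)\rangle .
\end{equation}

For a \emph{fixed} point $y\in\cl G$ and any motion, the chain rule gives,
almost everywhere,
\begin{equation}\label{chain}
\frac{d}{dt}\Bigl(\beta(t)\bigl[v(y)+w_\alpha(x(t)-y)\bigr]\Bigr)
=\beta(t)\,F(x(t),y,p(t),q(t)),
\end{equation}
where
\[
F(x,y,p,q)=\langle\nabla w_\alpha(x-y),f(x,p,q)\rangle
-g(x)\bigl[v(y)+w_\alpha(x-y)\bigr].
\]

\begin{proposition}\label{prop:aim}
If $x\in G$ and $y_\alpha(x)\in G$, then
$F(x,y_\alpha(x),U_\alpha(x),q)\le\lambda c\rho_\alpha$ for all $q\in Q$.
\end{proposition}

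\begin{proof}
Write $y=y_\alpha(x)$ and $s=\nabla w_\alpha(x-y)$. Inequality~\eqref{test}
applies to $\phi=-w_\alpha(x-\cdot)$, for which $\nabla\phi(y)=s$. Hence
\begin{align*}
\langle s,f(x,U_\alpha(x),q)\rangle
&\le\min_{p\in P}\max_{q'\in Q}\langle s,f(y,p,q')\rangle+\lambda\|s\|\,\|x-y\|
&&\text{by \eqref{U} and A2}\\
&\le g(y)v(y)+b\,w_\alpha(x-y)
&&\text{by \eqref{test}--\eqref{kernel}}\\
&\le g(x)\bigl[v(y)+w_\alpha(x-y)\bigr]+\lambda c\rho_\alpha
&&\text{by A2, A4 and \eqref{near}.}\qedhere
\end{align*}
\end{proof}

We say that a statement holds \emph{for small $\varepsilon,\alpha,\Delta$} if
\[
\exists\varepsilon_0>0\ \ \forall\varepsilon\in(0,\varepsilon_0]\ \
\exists\alpha_0>0\ \ \forall\alpha\in(0,\alpha_0]\ \ \exists\delta_0>0:
\ \text{it holds whenever }\diam\Delta<\delta_0 .
\]

\begin{proposition}\label{prop:main}
Assume~\eqref{nu}. Let $v$ be a $\varkappa$-majorant and let $R,\eta>0$. Then,
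for small $\varepsilon,\alpha,\Delta$,
\[
\varkappa\,e^{-J_\varepsilon(x(\cdot))}\le v(x_0)+4\eta
\]
for all $x_0\in G$ with $\|x_0\|\le R$ and all
$x(\cdot)\in X(x_0,U_\alpha,\Delta)$.
\end{proposition}

\begin{proof}
Choose $\theta>0$ with $(1+c)e^{-b\theta}\le\eta$. By A1 and Gronwall's
inequality, all motions with $\|x_0\|\le R$ stay in one closed ball $K$ during
$[0,\theta]$, and their speeds are uniformly bounded there.

For every sufficiently small $\varepsilon\le\varepsilon_*$ we have
\begin{equation}\label{bd}
\varkappa\psi(x)\le v(y)+\eta\qquad\text{if }\
x\in K\cap M^\varepsilon\cap G,\quad y\in\cl G,\quad\|x-y\|\le\varepsilon .
\end{equation}
Otherwise, by compactness, there would be violating pairs $(x_n,y_n)$ with
$x_n,y_n\to\bar x\in\partial G$. Then
$v(\bar x)\le\liminf v(y_n)\le\varkappa\psi(\bar x)-\eta$, which is impossible
for a $\varkappa$-majorant. Fix such an $\varepsilon$, and then any $\alpha$
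with
\[
\alpha\le\eta,\qquad\rho_\alpha\le\varepsilon,\qquad
\lambda c\rho_\alpha\le\eta/\theta .
\]

Take $x(\cdot)\in X(x_0,U_\alpha,\Delta)$ and put
$T=\min\{\tau_\varepsilon,\theta\}$. If $t_i<T$, then
$\dist(x(t_i),\partial G)>\varepsilon$, so $y_i=y_\alpha(x(t_i))$ lies in $G$.
By Proposition~\ref{prop:aim},
$F(x(t_i),y_i,U_\alpha(x(t_i)),q)\le\eta/\theta$ for all $q$. Since $v$ is
bounded, $F$ is uniformly continuous in $x\in K$, uniformly with respect to
$p$, $q$ and $y$ in a bounded set. Hence there is $\delta_0>0$, independent of
the motion and of $i$, such that $\diam\Delta<\delta_0$ implies
\[
F(x(t),y_i,U_\alpha(x(t_i)),q(t))\le2\eta/\theta,\qquad
t_i\le t\le\min\{t_{i+1},T\}.
\]
For these $t$, formulas~\eqref{conv} and~\eqref{chain} give
\[
\beta(t)v_\alpha(x(t))\le\beta(t)\bigl[v(y_i)+w_\alpha(x(t)-y_i)\bigr]
\le\beta(t_i)v_\alpha(x(t_i))+\frac{2\eta}{\theta}(t-t_i).
\]
Sum over the steps and put $y=y_\alpha(x(T))$. By~\eqref{near},
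\[
\beta(T)v(y)\le\beta(T)v_\alpha(x(T))\le v_\alpha(x_0)+2\eta\le v(x_0)+3\eta .
\]

It remains to see that
$\varkappa e^{-J_\varepsilon(x(\cdot))}-\beta(T)v(y)\le\eta$. If
$T=\tau_\varepsilon$, this follows from~\eqref{disc} and~\eqref{bd}. Otherwise
$T=\theta$ and $J_\varepsilon(x(\cdot))\ge b\theta$, so the left-hand side is
at most $(1+c)e^{-b\theta}\le\eta$.
\end{proof}

The theorems are now immediate. We begin with the first player.

\begin{theorem}\label{th:first}
Assume A1--A5 and~\eqref{nu}. Let $u$ be a supersolution of~\eqref{HJ} or, more
generally, let $u-1$ be a $(-1)$-majorant. Let $U_\alpha$ be the
strategy~\eqref{U} generated by $v=u-1$, and let $x_0\in G$, $\eta>0$. Then,
for small $\varepsilon,\alpha,\Delta$,
\[
1-e^{-J_1^\varepsilon(x_0,U_\alpha,\Delta)}\le u(x_0)+\eta .
\]
In particular, if $u(x_0)<1$ and $I>-\ln(1-u(x_0))$, then
$J_1^\varepsilon(x_0,U_\alpha,\Delta)\le I$ for small
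$\varepsilon,\alpha,\Delta$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sign}, we may apply Proposition~\ref{prop:main} with
$\varkappa=-1$ and with $\eta/4$ in place of $\eta$. For the last assertion
take $\eta=1-e^{-I}-u(x_0)$.
\end{proof}

Given a subsolution $u$, the second player chooses
\begin{equation}\label{V}
\begin{split}
y_\alpha(x)&\in\argmax_{y\in\cl G}\,[u(y)-w_\alpha(x-y)],\\
V_\alpha(x)&\in\argmax_{q\in Q}\ \min_{p\in P}\,
\langle-\nabla w_\alpha(x-y_\alpha(x)),f(x,p,q)\rangle .
\end{split}
\end{equation}

\begin{theorem}\label{th:second}
Assume A1--A5 and~\eqref{nu}. Let $u$ be a subsolution of~\eqref{HJ}, and let
$x_0\in G$, $\eta>0$. Then, for small $\varepsilon,\alpha,\Delta$,
\[
1-e^{-J_2^\varepsilon(x_0,V_\alpha,\Delta)}\ge u(x_0)-\eta .
\]
In particular, $u(x_0)\le1$, and if $I<-\ln(1-u(x_0))\le+\infty$, then
$J_2^\varepsilon(x_0,V_\alpha,\Delta)\ge I$ for small
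$\varepsilon,\alpha,\Delta$.
\end{theorem}

\begin{proof}
Formula~\eqref{V} is~\eqref{U} written for the swapped system and $v=1-u$. By
Proposition~\ref{prop:sign}, we may apply Proposition~\ref{prop:main} to that
system with $\varkappa=1$ and with $\eta/4$ in place of $\eta$. For the last
assertion take $\eta=u(x_0)-1+e^{-I}$.
\end{proof}

\begin{theorem}\label{th:value}
Assume A1--A5, and let $u$ be a minimax solution of~\eqref{HJ}. Then the game
has a value at each $x_0\in G$, and $u(x_0)=1-e^{-\Val(x_0)}$.
\end{theorem}

\begin{proof}
Take $u^k$ and $u_k$ from Definition~\ref{def:minimax}.
Theorem~\ref{th:second}, inequality~\eqref{order} and Theorem~\ref{th:first}
give
\begin{equation}\label{sandwich}
u_k(x_0)\le1-e^{-J_2^0(x_0)}\le1-e^{-J_1^0(x_0)}\le u^k(x_0).
\end{equation}
Let $k\to\infty$.
\end{proof}

Thus the value exists, and the strategies generated by $u^k$ and $u_k$ with
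large $k$ are suboptimal. In~\cite[Theorem~4]{K24} the first player's strategy
is generated by the minimax solution itself, which is a supersolution by a
theorem quoted there from~\cite{Subbotin}. To cover this version without that
theorem, we add the standard stability argument for viscosity solutions
(cf.~\cite{Ishii,BCD}).

\begin{proposition}\label{prop:self}
If $u$ is a minimax solution, then $u-1$ is a $(-1)$-majorant. Hence
Theorem~\ref{th:first} applies to $u$.
\end{proposition}

\begin{proof}
By~\eqref{sandwich} and the boundary condition, $0\le u\le1$ and
$u_k\le u\le u^k$ on $\cl G$. Let $u_*$ be the lower semicontinuous envelope of
$u$. Since $u_1$ is continuous at boundary points, $u_*=u=1-\psi$ on
$\partial G$.

Let $u_*-\phi$ attain its minimum over a closed ball $B\subset G$ at the centre
$y$. Replace $\phi$ by $\phi-\|\cdot-y\|^2$, which does not change
$\nabla\phi(y)$. Choose $x_n\to y$ in $B$ and indices $k_n$ with
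$u^{k_n}(x_n)\to u_*(y)$, and let $y_n$ minimize $u^{k_n}-\phi$ over $B$. Then
\[
(u_*-\phi)(y)+\|y_n-y\|^2\le(u^{k_n}-\phi)(y_n)\le(u^{k_n}-\phi)(x_n)
\longrightarrow(u_*-\phi)(y).
\]
So $y_n\to y$ and $u^{k_n}(y_n)\to u_*(y)$. Inequality~\eqref{test} for
$u^{k_n}-1$ at $y_n$ passes to the limit, and $u_*-1$ is a $(-1)$-majorant.
Theorems~\ref{th:value} and~\ref{th:first} now give $u=1-e^{-J_1^0}\le u_*$ in
$G$. Therefore $u=u_*$.
\end{proof}

This completes the proof. The rest of the section only compares our statements
with those of~\cite{K24}.

\begin{remark}
Formulas~\eqref{U} and~\eqref{V} are the strategies of~\cite{K24}. There $y$
ranges over $\mathbb R^d$ rather than $\cl G$. By the argument
for~\eqref{near}, this makes no difference on $G\setminus M^\varepsilon$ for
small $\alpha$, whichever bounded extension of $u$ is used. Every
$\lambda'\ge\lambda$ is also a valid constant in A2, and the exponent
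$\nu=1/(2+2\lambda')$ satisfies~\eqref{nu} as soon as
$1+\lambda'\ge\lambda/b$.
\end{remark}

\begin{remark}
The estimate of Theorem~\ref{th:first} holds, for small $\alpha$ and $\Delta$,
with \emph{any} $\varepsilon>0$ such that $u\ge1-e^{-\hat\sigma}$ on
$M^\varepsilon\cap\cl G$. An inequality of this kind is used in the proof
in~\cite{K24}. Indeed, replace $\psi$ by $e^{-\hat\sigma}$, so
that~\eqref{disc} holds for the given $\varepsilon$. The function $-\psi$ is
upper semicontinuous. Hence the same compactness argument proves~\eqref{bd}
for $\|x-y\|\le\rho_\alpha$ and small $\alpha$, which is all that the proof
uses. In particular, every $\varepsilon$ is allowed for the minimax solution of
the time-optimal game, where $M_2=\varnothing$ and $\hat\sigma\equiv0$.
\end{remark}

\begin{example}\label{ex1}
In general $\varepsilon$ must be small. Let $M_1=(-\infty,0]$,
$M_2=[1,+\infty)$, $\dot x=x-1$, $g\equiv1$ and $\sigma(0)=0$. The function
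$u(x)=x$ is a classical solution of~\eqref{HJ}, hence a minimax one. For
$x_0=3/4$ and $\varepsilon=1/4$ we have $u(x_0)<1$. However,
$x_0\in M_2^\varepsilon$, so every motion has $J_\varepsilon=+\infty$.
\end{example}

\begin{example}\label{ex2}
Condition~\eqref{nu} cannot be replaced by $\nu=1/(2+2\lambda)$. Consider the
game
\begin{gather*}
\dot x_1=p,\quad\dot x_2=x_2-q,\qquad P=[-1,1],\quad Q=[0,2],\qquad
g\equiv b=1/10,\quad\bar\sigma\equiv0,\\
M_1=\{x_1\ge20\}\cup\{x_1\le-20,\ x_2\le0\},\qquad M_2=\varnothing,
\end{gather*}
with $\lambda=1$ and $\nu=1/4$. Put $A=e^{-b(20-x_1)}$ and
$B=\min\{1,e^{-b(20-|x_1|)}\}$, so that $B\ge A$ on $\cl G$. Let $u=1-A$ for
$x_2>0$ and $u=1-B$ for $x_2\le0$.

The function $u$ is a supersolution: in~\eqref{super} take $p=-1$ if $x_1<0$
and $x_2\le0$, and $p=1$ otherwise. The functions
$u_k=1-\chi_kA-(1-\chi_k)B$, where $\chi_k=\min\{1,\max\{0,kx_2\}\}$, are
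subsolutions: in~\eqref{sub} take $q=0$. Since $u_k\to u$, the function $u$ is
the minimax solution. For $x_0=(-10,1/4)$ it gives $-\ln(1-u(x_0))=3$.

Let $\varepsilon\le1/2$, let $\alpha$ be small, and consider
$x\in G\setminus M^\varepsilon$ with $x_2=(\alpha r)^2$, $r>0$. Write
$y=y_\alpha(x)$. By minimality, the first component of $\nabla w_\alpha(x-y)$
equals $\partial_1u(y)$ whenever this derivative exists. We need two
observations.
\begin{itemize}
\item Let $r>1+\alpha$. Then $y_2>0$, since otherwise $w_\alpha(x-y)\ge r$ and
$x$ would be a better choice than $y$ in~\eqref{conv}. Hence $U_\alpha(x)=1$.
\item Let $r\le1/4$ and $|x_1+10|\le5/4$. Then $B-A>0.26$ at $x$, while
$w_\alpha((0,x_2))\le r+\alpha$. So $(x_1,0)$ is a better choice
in~\eqref{conv} than any point of the open upper half-plane within distance
$\rho_\alpha$ of $x$. Hence $y_2\le0$ and $U_\alpha(x)=-1$.
\end{itemize}
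Let $\diam\Delta\le1/4$. The second player uses $q=2$ until the time
$t_*\le1/4$ at which $r=1/8$, and $q=0$ afterwards. Then $r=e^{(t-t_*)/2}/8$
for $t\ge t_*$. Thus $p=-1$ on $[t_*+1/4,t_*+1]$, and $p=1$ for
$6\le t<\tau_\varepsilon$. Consequently $x_1\ge-16$ throughout, and the play
stops at $x_1=20-\varepsilon$ with
$\tau_\varepsilon\ge30-\varepsilon+3/2\ge31$. So
$J_1^\varepsilon(x_0,U_\alpha,\Delta)\ge3.1$ for all sufficiently small
$\alpha$, and the conclusion of Theorem~\ref{th:first} fails.
\end{example}

\section{Conclusion}

Under assumptions A1--A5, one discounted estimate shows that each supersolution
bounds the guaranteed result of the first player and each subsolution bounds
that of the second player. If a minimax solution exists, it is therefore the
Kruzhkov transform of the value. Its uniqueness and the comparison of
subsolutions with supersolutions follow from the argument instead of being used
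in it. The estimate is uniform over bounded sets of initial states, and it
requires neither regularity of $\partial G$ nor continuity of the value. The
existence of a minimax solution remains a hypothesis, as it is in the main
result of~\cite{K24}.

\end{document}
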